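# HOW MANY VOTERS MAKE A SINGLE CONSENSUS? TIGHT BOUNDS ON TIES AND DIVERSITY IN RANK AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diverse rank aggregation looks for several consensus rankings that are all optimal and far from one another. An algorithm can only return the diversity that its input contains, so we ask how much a typical input contains. For $n\ge2$ independent uniformly random rankings of $d$ candidates, we prove that the set of optimal *Spearman footrule* aggregates has expected diameter

$$\Theta\Big(\frac{d^2}{n}+\sqrt{\frac{d^3}{n}}\Big).$$

The constants are absolute, and the bound holds for every $n$ and all large $d$. For any fixed number of voters, odd or even, two optimal consensuses are therefore typically a constant fraction of the maximum distance apart. The probability that the consensus is not unique is $\Theta(\min\{1,\sqrt{d^3/n}\})$, so ties disappear only when $n\gg d^3$. We also determine the order of the optimal sum dispersion, of the optimal min dispersion for up to exponentially many rankings, and, for $n\le d$, of the logarithm of the number of optimal aggregates.

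## 1 INTRODUCTION

Search engines, committees and recommender systems all need to merge several rankings into one. A standard choice is a ranking of minimum total Spearman footrule distance to the inputs, which can be computed by bipartite matching (Dwork et al., 2001). This optimum need not be unique. *Diverse rank aggregation* turns the ambiguity into a resource by returning $k$ optimal rankings that differ as much as possible. Arrighi et al. (2021) studied the task under the Kendall–tau distance. For the footrule, Anonymous (2027) gave exact algorithms for diameter and sum dispersion, together with hardness and approximation results for min dispersion.

These algorithms are useful only if exact ties occur between substantially different rankings. Worst-case analysis cannot say whether they do. A unanimous profile has one optimum, while any nonempty set consisting of all perfect matchings of a bipartite graph is the optimal set of some profile (Anonymous, 2027, Lemma G.6). The remaining evidence points both ways. With a fixed number of candidates, common voting rules tie with probability only $O(n^{-1/2})$ (Xia, 2021). Yet Anonymous (2027) found diverse optima in all three of their datasets, which have 7 or 15 voters and more than a hundred candidates.

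This suggests our question: *how diverse are the optimal aggregates of a typical profile, and how many voters does it take to leave only one?* To our knowledge, it has not been studied. We answer it up to constant factors for independent uniform rankings, the *impartial culture* of social choice, with no restriction on the relative sizes of $n$ and $d$. Appendix A discusses further related work.

**Our contributions.** The answer is governed by two quantities,

$$L:=\lceil d/n\rceil,\qquad M:=\min\big\{d,\sqrt{d^3/n}\big\}.$$

*Diameter.* We show that, when $M$ is large, some optimal aggregate typically admits $\Omega(M)$ disjoint swaps that leave its cost unchanged, each between candidates $\Omega(L)$ positions apart (Theorem 4.1). These swaps account for the whole diameter up to a constant factor: the expected diameter is $O(LM)$ (Theorem 3.1). As voters are added, the swaps first become shorter, until $n\approx d$. They then become fewer, until $n\approx d^3$.

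*Uniqueness.* The probability of having more than one optimal aggregate is $\Theta(\min\{1,M\})$. Below the threshold $n\approx d^3$, the probability of a unique optimum is exponentially small in $M$ (Theorem 5.1).

*Sum and min dispersion.* The swaps can be performed independently. They yield $e^{\Omega(M)}$ optimal aggregates whose pairwise distances are all $\Omega(LM)$. Asking for many well-separated consensuses instead of two thus loses only a constant factor (Theorem 5.1).

## 2 PRELIMINARIES

A ranking $\sigma$ places candidate $i\in[d]$ at position $\sigma(i)\in[d]$. The footrule distance is $F(\sigma,\tau)=\sum_i|\sigma(i)-\tau(i)|$. For a profile $S=(\pi_1,\dots,\pi_n)$, let $\mathcal O=\mathcal O_S$ be the set of minimizers of $\sum_vF(\pi_v,\sigma)$, and let $\operatorname{diam}(\mathcal O)$ be its footrule diameter. The optimal *sum dispersion* $\mathtt{OPT}_{sum}(k)$ and *min dispersion* $\mathtt{OPT}_{min}(k)$ are the largest sum and the largest minimum of the pairwise distances in a multiset of $k$ members of $\mathcal O$.

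**Random model.** Throughout, $\pi_1,\dots,\pi_n$ are independent and uniform, $n\ge2$, and $d$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. Put $\lambda=n/d$ and $\theta=\max\{1,\lambda\}$. Then

$$M=d/\sqrt\theta,\qquad \theta\le\lambda L\le2\theta,\qquad \lambda(L-1)<1.$$

**Marks and costs.** The *marks* of candidate $i$ are the entries of $x^i=(\pi_1(i),\dots,\pi_n(i))$. For $x\in[d]^n$, let $m_x(J)$ count the marks in $J$, and define

$$N_x(h)=m_x([1,h]),\qquad \varphi_x(p)=\sum_v(p-x_v)_+=\sum_{h<p}N_x(h).$$

For $x=x^i$ we write $m_i,N_i,\varphi_i$. Upward and downward displacements between two rankings have equal totals, so $\Phi_S(\sigma):=\sum_i\varphi_i(\sigma(i))$ is half the aggregation cost. If $\sigma(i)<\sigma(j)$, swapping $i$ and $j$ changes $\Phi_S$ by

$$\sum_{\sigma(i)\le h<\sigma(j)}\big(N_i(h)-N_j(h)\big).\tag{1}$$

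**Definition 2.1** (Free swap). A swap is *free* if (1) is zero. Its *length* is $\sigma(j)-\sigma(i)$. Swaps are *disjoint* if they share no candidate.

**Definition 2.2** (Surplus). The *surplus* of $\sigma$ is $R(\sigma)=\sum_im_i(\{\sigma(i)\})-n$. It counts the exact agreements between $\sigma$ and the voters, minus their expected number for a fixed ranking.

By duality for the assignment problem, every profile has a *potential* $u:[d]\to\mathbb R$ such that $\sigma(i)$ minimizes $\varphi_i-u$ for all $\sigma\in\mathcal O$ and all $i$. This is the tight-edge characterization used by Anonymous (2027).

## 3 UPPER BOUND ON THE DIAMETER

In this section, we bound the distance between any two optimal aggregates.

**Theorem 3.1.** $\mathbb E\operatorname{diam}(\mathcal O)\le CLM$.

**Proof overview.** Exchange two adjacent candidates in one vote. This preserves the distribution of the profile, and hence the expected optimal cost. If the exchange affects two tied optima differently, the optimum gains by choosing between them. Summing over all exchanges, the total expected gain is at most the expected surplus. Two optima at distance $F$ are separated by about $\lambda F$ exchanges, so it suffices to show that the surplus is $O(d\sqrt\theta)$.

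This last step is the main difficulty. An optimal aggregate chooses positions after seeing the marks, and could favor places where they are unusually dense. A union bound over positions loses logarithmic factors. We prove that, for *every* fixed potential, the marks of a random candidate around its best position have only ordinary fluctuations (Appendix C). We then transfer this to the potential of the profile itself, using a covering argument and a permanent inequality of Carlen et al. (2006) (Appendix D). The proof is completed in Appendix E.

## 4 EXISTENCE OF MANY FREE SWAPS

We next show that disjoint swaps attain the upper bound.

**Theorem 4.1.** *With probability at least $1-Ce^{-cM}$, some $\sigma\in\mathcal O$ has at least $cM$ disjoint free swaps, each of length at least $cL$. Moreover, $\Pr(|\mathcal O|>1)\ge c\min\{1,M\}$.*

**Few voters.** Suppose that $\lambda$ is small. Along an optimal ranking, the number of marks to the left of the current candidate climbs from $0$ to $n$. It can pass an integer $y$ in only two ways. Either two neighboring groups of candidates can be swapped for free, or many candidates have their $y$th and $(y+1)$st marks very close to their own position. The second way is too rare to serve most values of $y$ (Appendix F).

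**Many voters.** Otherwise, we use the fact that the costs of the $d-1$ adjacent swaps add up exactly to the surplus. Most of them are therefore $O(\sqrt\lambda)$. Editing $O(\sqrt\lambda)$ votes makes such a swap free and keeps the ranking optimal. Counting the edits in both directions shows that profiles with few free swaps are unlikely (Appendix G).

## 5 RESULTS FOR DIVERSITY AND UNIQUENESS

Combining the two theorems gives our main result.

**Theorem 5.1.** *Let $D=d^2/n+\sqrt{d^3/n}$. The following hold with absolute constants.*

1. $\mathbb E\operatorname{diam}(\mathcal O)=\Theta(D)$, *and* $\mathbb E\,\mathtt{OPT}_{sum}(k)=\Theta(k^2D)$ *for every* $k\ge2$.
2. $\Pr(|\mathcal O|>1)=\Theta(\min\{1,\sqrt{d^3/n}\})$, *and* $\Pr(|\mathcal O|=1)\le Ce^{-cM}$.
3. $\mathbb E\,\mathtt{OPT}_{min}(k)=\Theta(D)$ *for* $2\le k\le e^{cM}$.
4. *If* $n\le d$, *then* $\mathbb E\log|\mathcal O|=\Theta(d\log(2d/n))$.

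*Proof.* Note that $D=\Theta(LM)$. Costs add over disjoint swaps, so performing any subset of the swaps in Theorem 4.1 gives an optimal aggregate.

(1) Theorem 3.1 gives the upper bound. If $M$ exceeds a large constant, performing all the swaps gives the lower bound. Otherwise $L=1$, and we use $\mathbb E\operatorname{diam}(\mathcal O)\ge\Pr(|\mathcal O|>1)\ge cM$. Repeating a farthest pair shows that $\mathtt{OPT}_{sum}(k)$ lies between $\lfloor k^2/4\rfloor$ and $\binom k2$ times the diameter.

(2) If $M\le1$, then $\Pr(|\mathcal O|>1)\le\mathbb E\operatorname{diam}(\mathcal O)\le CM$. The other bounds follow from Theorem 4.1.

(3) By greedy packing, a set of $g$ swaps has at least $e^{g/8}$ subsets with pairwise symmetric differences at least $g/4$. The corresponding aggregates are pairwise $\Omega(LM)$ apart. For small $c$, the condition $e^{cM}\ge2$ ensures that the swaps exist with probability at least $1/2$. The upper bound follows from (1).

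(4) At most $(2e(1+r/d))^d$ integer vectors have $\ell_1$ norm at most $r$. Taking $r=\operatorname{diam}(\mathcal O)$ and applying Jensen's inequality gives the upper bound. Theorem 4.1 gives the lower bound $cd$, which suffices when $d/n$ is bounded. Remark F.3 covers large $d/n$. □

## 6 CONCLUSION

Under impartial culture, exact ties between footrule aggregates are the rule until the number of voters is cubic in the number of candidates. When the number of voters is fixed, the ties span a constant fraction of the largest possible distance. This supports the premise of diverse rank aggregation. Our constants are not optimized, however, and the theorems make no numerical prediction for real datasets.

It would be interesting to extend the bounds to voters who share a ground truth, as in the Mallows model, and to near-optimal aggregates. Our proofs rely on the assignment structure, so the Kendall–tau distance will require other methods.

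## A OTHER RELATED WORK

The closest work in social choice concerns ties for first place. Marchant (2001) treats scoring methods, and Xia (2021) gives tight rates for many rules under models that include impartial culture. Both keep the number of candidates fixed. We consider entire rankings and obtain the dependence on $d$.

Isolation results (Mulmuley et al., 1987; Beier & Vöcking, 2006) and essential uniqueness for random assignment (Aldous, 2001) assume independent costs. Footrule costs are convex in the position and strongly dependent. Closer to our setting, Caracciolo et al. (2021) count the many optimal matchings between two random point sets on a line. There each point has one location, whereas our candidates have $n$ marks, and our question concerns the effect of $n$.

We borrow two general methods. Lemma E.1 is an exchangeable-pair argument in the spirit of Stein (1986). Appendix G uses the switching method (McKay, 1985).

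## B PROBABILISTIC TOOLS

We use the following published results.

**(T1)** (Carlen et al., 2006, eq. (1.4).) For a uniform permutation $\pi$ and functions $f_i:[d]\to[0,\infty)$, we have $\mathbb E\prod_if_i(\pi(i))\le\prod_i(\mathbb Ef_i(\pi(i))^2)^{1/2}$.

Applying this to one voter at a time gives $\mathbb E\prod_if(x^i)\le(\mathbb Ef(x)^2)^{d/2}$ for $f\ge0$, where $x$ is uniform on $[d]^n$. By Markov's inequality, every $g:[d]^n\to\mathbb R$ satisfies

$$\Pr\Big(\sum_ig(x^i)\ge s\Big)\le e^{-s/2}\big(\mathbb Ee^{g(x)}\big)^{d/2}.\tag{2}$$

**(T2)** (Massart, 1990.) Place $m\ge1$ independent uniform points in an integer interval. The probability that the count in some subinterval differs from its mean by at least $z\sqrt m$ is at most $2e^{-z^2/2}$.

**(T3)** (Bronshtein, 1976.) The convex $V$-Lipschitz functions on $[1,d]$ that vanish at $1$ can be covered by $\exp(C\sqrt{Vd/\varepsilon})$ sup-norm balls of radius $\varepsilon$.

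**(T4)** (The martingale inequality of Maurey, 1979.) Suppose a function of $S$ changes by at most $4$ when two candidates are exchanged in one vote. Then it differs from its mean by at least $s$ with probability at most $2e^{-cs^2/(nd)}$.

**(T5)** (Hoeffding, 1963.) A sum of independent hypergeometric variables with $r$ draws in total exceeds its mean by at least $s$ with probability at most $e^{-2s^2/r}$.

## C ANALYSIS OF A SINGLE CANDIDATE

Fix an arbitrary $u:[d]\to\mathbb R$. Let $x$ be uniform on $[d]^n$, and put $f=\varphi_x-u$ and $m=m_x$. No constant in this section depends on $u$.

For $k\ge0$, partition $[d]$ into consecutive *level-$k$ cells* of length $\ell_k=2^kL$, the last of which may be shorter. For a cell $I$, let $I^+$ be the union of $I$ and the next two cells on each side, where these exist. Put $m_I=m(I^+)$.

Let $\mathcal F_I$ record which marks lie in $I^+$ and the values of all other marks. Given $\mathcal F_I$, all *placements* of the $m_I$ marks inside $I^+$ are equally likely. For $m_I\ge1$, define the *discrepancy* and the *height*

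$$\Delta_I=\frac1{\sqrt{m_I}}\max_{\text{intervals }J\subseteq I^+}\Big|m(J)-m_I\frac{|J|}{|I^+|}\Big|,\qquad H_I=\frac{\min_If-\min f}{\ell_k\sqrt{m_I}}.$$

Set $\Delta_I=0$ if $m_I=0$. Always $\Delta_I\le\sqrt{m_I}$.

Given $\mathcal F_I$, consider two placements with discrepancies $\Delta,\Delta'$. Their values of $N_x(h)$ agree outside $I^+$ and differ by at most $(\Delta+\Delta')\sqrt{m_I}$ inside. Each difference $f(p)-f(q)$ thus changes by at most $5\ell_k(\Delta+\Delta')\sqrt{m_I}$, so the heights satisfy

$$|H-H'|\le5(\Delta+\Delta').\tag{3}$$

**Lemma C.1.** *There is an absolute constant $m_0$ such that, for every level and every $z\ge1$, summing over the cells of that level gives*

$$\text{(a)}\ \sum_I\Pr(m_I\ge m_0,\ H_I\le z)\le Cz,\qquad\text{(b)}\ \sum_I\Pr(m_I\ge m_0,\ H_I\le1,\ \Delta_I\ge z)\le Ce^{-z^2/4}.$$

*Proof.* Let $a\le d$ be the supremum, over all levels, of the sum in (a) with $z=1$. We bound both sums in terms of $a$, and then bound $a$ in terms of itself.

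*Step 1.* Choose $j$ with $z\le2^j<2z$. If $I$ is counted in (a), its ancestor $I'$ that is $j$ levels higher has $m_{I'}\ge m_I\ge m_0$ and $H_{I'}\le1$. Hence the sum in (a) is at most $2za$.

*Step 2.* For $y\ge1$, let $E_I$ be the event that $m_I\ge m_0$ and *some* placement has $H_I\le1$ and $\Delta_I\le y+1$. This event is determined by $\mathcal F_I$. On $E_I$, every placement with $\Delta_I\le2$ has $H_I\le21y$, by (3). By (T2), at least half of all placements have $\Delta_I\le2$. Step 1 therefore gives $\sum_I\Pr(E_I)\le84ya$. Using (T2) again,

$$\sum_I\Pr(m_I\ge m_0,\ H_I\le1,\ y\le\Delta_I<y+1)\le168\,ya\,e^{-y^2/2}.$$

Summing over $y=z,z+1,\dots$ bounds the sum in (b) by $C_1ae^{-z^2/4}$, where $C_1$ does not depend on $m_0$. Fix $z_0\ge1$ with $C_1e^{-z_0^2/4}\le1/2$, and put $m_0=100(z_0+2)^2$.

*Step 3.* Take a placement with $m_I\ge m_0$, $H_I\le1$ and $\Delta_I<z_0$. Put $r=\lfloor\sqrt{m_I}\rfloor+1$. Consider each side of $I$ on which $[d]\setminus I^+$ is nonempty. The two cells of $I^+$ on that side have full length. Each holds $\mu\pm z_0\sqrt{m_I}$ marks, where $\mu=m_I\ell_k/|I^+|\ge m_I/5$. Choose an ordered list of $r$ marks in the outer cell, and move each of them $\ell_k$ positions toward $I$.

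These moves increase $f(q)-f(p)$ by $r\ell_k>\ell_k\sqrt{m_I}$ for all $p\in I$ and $q\notin I^+$. Afterwards, every minimizer of $f$ lies in $I^+$.

On each side there are at least $(\mu-z_0\sqrt{m_I}-r)^r$ ways to make the moves, and at most $(\mu+z_0\sqrt{m_I}+r)^r$ ways to undo them. The second number is at most $(1+C/\sqrt{m_I})^r\le C$ times the first. By double counting,

$$\Pr(m_I\ge m_0,\ H_I\le1,\ \Delta_I<z_0)\le C\Pr(\text{all minimizers of }f\text{ lie in }I^+).$$

A position lies in at most five of the sets $I^+$. Summing over $I$ and adding Step 2 gives $a\le a/2+5C$, so $a$ is bounded by an absolute constant. □

Call a position $p$ *competitive* for $(x,u)$ if $f(p)\le\min f+L\sqrt\theta$.

**Lemma C.2.** *There is a function $G=G_u(x)\ge1$ with $\mathbb Ee^{G^2/8}\le C$ and the following property. For every competitive $p$ and every interval $J\subseteq[d]$ with $|J|\ge L$ at distance at most $1$ from $p$,*

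$$\big|\sqrt{m(J)}-\sqrt{\lambda|J|}\big|\le C\big(G+\log(|J|/L)\big).\tag{4}$$

*Consequently, for every competitive $p$,*

$$m(\{q\})\le\lambda+C\sqrt\theta\,G^2\quad\text{if }|q-p|\le1,\tag{5}$$

$$m(J)\ge\lambda|J|/4-CG^2\quad\text{for every interval }J\ni p.\tag{6}$$

*Proof.* Let $G\ge1$ be least such that $\Delta_I\le G+k$ for every $k$ and every level-$k$ cell $I$ that contains a competitive position and has $m_I\ge\theta$. Such cells have $H_I\le1$. For $z>\sqrt{m_0}$, the inequality $\Delta_I\ge z$ forces $m_I\ge m_0$. Lemma C.1(b) then gives $\Pr(G>z)\le\sum_kCe^{-(z+k)^2/4}\le Ce^{-z^2/4}$, which proves the moment bound.

Let $I_k$ be the level-$k$ cell containing $p$, and put $\rho_k=m_{I_k}/|I_k^+|$. Since $|\sqrt s-\sqrt t|\le|s-t|/\sqrt t$, every interval $J\subseteq I_k^+$ satisfies

$$\big|\sqrt{m(J)/|J|}-\sqrt{\rho_k}\big|\le\Delta_{I_k}\sqrt{|I_k^+|}\,\big/\,|J|.\tag{7}$$

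Either $I_k^+=[d]$, in which case $\rho_k=\lambda$, or $2\ell_k\le|I_k^+|\le5\ell_k$. Applying (7) to consecutive levels and telescoping gives

$$\big|\sqrt{\rho_k}-\sqrt\lambda\big|\le C\sum_{j>k}\Delta_{I_j}/\sqrt{\ell_j}.\tag{8}$$

We claim that $\Delta_{I_k}\le C(G+k)$ for all $k$. Only levels with $m_{I_k}<\theta$ need an argument. If $\theta=1$, they have discrepancy zero. If $\theta=\lambda>1$, the highest such level has $\rho_k<\lambda/2$, so (8) gives $\sqrt\lambda\le CG$. All these levels then have $\Delta_{I_k}\le\sqrt\lambda\le CG$, as claimed.

For (4), take the least $k$ with $\ell_k\ge|J|$. Then $J\subseteq I_k^+$ and $|J|\ge\ell_k/2$. Add (7) and (8), use the claim, and multiply by $\sqrt{|J|}$.

For (5), apply (4) to an interval of length $L$ containing $q$. If $|J|<L$, then $\lambda|J|<1$ and (6) is trivial. Otherwise $|J|/L\le\lambda|J|$, so the logarithmic term in (4) is at most $\frac14\sqrt{\lambda|J|}+C$. Hence $\frac34\sqrt{\lambda|J|}\le\sqrt{m(J)}+CG$, and squaring gives (6). □

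## D FROM A SINGLE CANDIDATE TO THE PROFILE

The potential of a profile depends on its marks. We remove this dependence by approximating the potential from a small fixed family.

**Lemma D.1.** *There are fixed sets $\mathcal U_K$ of functions $[d]\to\mathbb R$, for $K=1,2,4,\dots$, with $\log|\mathcal U_K|\le Cd\sqrt{K/L}$. One can assign to each profile an index $K$ and a function $\tilde u\in\mathcal U_K$ so that the following hold.*

1. *The position $\sigma(i)$ is competitive for $(x^i,\tilde u)$, for all $\sigma\in\mathcal O$ and all $i$.*
2. *With $G_i=G_{\tilde u}(x^i)$ and $Z=Kd+\sum_iG_i^2$, we have $\Pr(Z>C(d+y))\le e^{-d-y}$ for all $y\ge0$.*

*In particular, $\mathbb EZ\le Cd$, and $R(\sigma)\le C\sqrt\theta\,Z$ for all $\sigma\in\mathcal O$.*

*Proof.* Take $\sigma\in\mathcal O$ and a potential $u$ with $u(1)=0$. Put $t(h)=u(h+1)-u(h)$ for $1\le h<d$, and set $t(0)=0$ and $t(d)=n$. If $\sigma(i)=p$, comparing $p$ with its neighbors gives $N_i(p-1)\le t(p-1)$ and $t(p)\le N_i(p)$. The numbers $e_p=t(p)-t(p-1)-\lambda$ therefore satisfy $e_p\le m_i(\{p\})-\lambda$. They sum to zero, so

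$$V:=\sum_p|e_p|\le2\sum_i\big(m_i(\{\sigma(i)\})-\lambda\big)_+.\tag{9}$$

Moreover, $u(p)-\lambda\binom p2=\sum_qe_q(p-q)_+$ is a difference of two convex $V$-Lipschitz functions vanishing at $1$. By (T3), all such $u$ with $V\le K\sqrt\theta\,d$ can be approximated within $L\sqrt\theta/2$ by a set $\mathcal U_K$ of the stated size. Choose the least $K$ with $V\le K\sqrt\theta\,d$, and let $\tilde u$ approximate $u$. This gives property 1.

By (2) and Lemma C.2, each fixed function $u'$ satisfies $\Pr(\sum_iG_{u'}(x^i)^2\ge s)\le e^{Cd-s/16}$. Take a union bound over all indices and all members of the corresponding sets. With probability at least $1-e^{-d-y}$, the chosen pair $(K,\tilde u)$ satisfies

$$\sum_iG_i^2\le C(\sqrt K\,d+y).$$

If $K>1$, then its minimality, (9) and (5) give $K\sqrt\theta\,d/2<V\le C\sqrt\theta(\sqrt K\,d+y)$. Thus $K\le C(1+y/d)$, which proves property 2. The bound on $R$ follows by summing (5). □

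## E PROOF OF THE DIAMETER UPPER BOUND

Let $a_{v,h}=\pi_v^{-1}(h)$. For rankings $\sigma,\tau$, put $D_h(i)=\mathbf 1\{\sigma(i)\le h\}-\mathbf 1\{\tau(i)\le h\}$. The set $J_i=\{h:D_h(i)\ne0\}$ is an interval of size $|\sigma(i)-\tau(i)|$. If nonempty, it starts at $\min\{\sigma(i),\tau(i)\}$. Define

$$Y(\sigma,\tau)=\sum_v\sum_{h<d}\big|D_h(a_{v,h})-D_h(a_{v,h+1})\big|.$$

**Lemma E.1.** *For any rule selecting $\sigma,\tau\in\mathcal O_S$, we have $\mathbb EY(\sigma,\tau)\le\mathbb ER(\sigma)+\mathbb ER(\tau)$.*

*Proof.* Exchanging positions $h$ and $h+1$ in vote $v$ changes the cost $\Phi_S(\rho)$ of a ranking $\rho$ by

$$g_{v,h}(\rho)=\mathbf 1\{\rho(a_{v,h})\le h\}-\mathbf 1\{\rho(a_{v,h+1})\le h\}.$$

The new optimal cost is at most the old one plus $g^*_{v,h}:=\min_{\rho\in\mathcal O_S}g_{v,h}(\rho)$. The exchange preserves the distribution of $S$, so $\mathbb Eg^*_{v,h}\ge0$. The $(v,h)$ term of $Y$ is

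$$|g_{v,h}(\sigma)-g_{v,h}(\tau)|\le g_{v,h}(\sigma)+g_{v,h}(\tau)-2g^*_{v,h}.$$

Finally, grouping terms by candidate gives $\sum_{h<d}g_{v,h}(\rho)=|\{i:\rho(i)=\pi_v(i)\}|-1$. Hence $\sum_{v,h}g_{v,h}(\rho)=R(\rho)$. □

A mark of $i$ in $J_i$ contributes to $Y$ whenever the next candidate in that vote has $D_h=0$. We must control the exceptions. Let $Q(\sigma,\tau)$ count the pairs $(v,h)$ for which both $D_h(a_{v,h})$ and $D_h(a_{v,h+1})$ are nonzero. Let $\nu=\lceil d/L\rceil\le n$ be the number of level-$0$ cells.

**Lemma E.2.** *Suppose $\nu\ge\nu_0$, a sufficiently large absolute constant. With probability at least $1-2e^{-d-\lambda/32}$, every pair of rankings, at distance $F$, satisfies $Q\le\lambda F/8+Cd$ or $Y\ge c\lambda F$.*

*Proof.* Put $\delta=10^{-8}$. The case $F=0$ is trivial.

*Case $0<F\le\delta d^2$.* Enlarge each $J_i$ to the union of the level-$0$ cells that it meets. At most $\nu^{3d}$ systems of intervals arise. Let $W$ be the total size of the enlarged intervals, and let $r_h$ count those containing $h$. Then $\lambda W\le\lambda F+2d$ and $W\le2\delta d^2$. An interval containing $h$ has size at least $|\sigma(i)-h|$, and the positions $\sigma(i)$ are distinct. So $W\ge(r_h^2-1)/4$, which gives $r_h\le3\sqrt W$.

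Fix a system. Call $(v,h)$ a *hit* if the intervals of both $a_{v,h}$ and $a_{v,h+1}$ contain $h$. Put $y=\lceil\lambda W/16\rceil+40d$. Among any $2y$ hits, some $y$ have $h$ of the same parity, and these use disjoint positions within each vote. Since $d(d-1)\cdots(d-j+1)\ge(d/e)^j$, any $y$ prescribed pairs of this kind are all hits with probability at most $\prod(er_h/d)^2$. Hence

$$\Pr(\text{at least }2y\text{ hits})\le\frac2{y!}\Big(n\sum_h\frac{e^2r_h^2}{d^2}\Big)^y\le2\Big(\frac{1000\sqrt W}d\Big)^y.$$

The last base is at most $1/e$. If $W\le d^2/\sqrt\nu$, it is also at most $\nu^{-1/8}$. Otherwise $\lambda W/32\ge\sqrt\nu\,d/32\ge5d\log\nu$. In both cases the probability is at most $2\nu^{-5d}e^{-\lambda/32}$. By a union bound, except with probability $e^{-d-\lambda/32}$, all pairs in this case have $Q<2y\le\lambda F/8+Cd$.

*Case $F>\delta d^2$.* Shrink each $J_i$ to the union of the level-$0$ cells inside it, and record the sign of $D_h(i)$ there. Again at most $\nu^{3d}$ systems arise. Let $r_h^\pm$ count the shrunken intervals of each sign containing $h$.

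Before shrinking, the two counts were equal at each $h$, and each summed to $F/2$. A candidate is lost at $h$ only if $\sigma(i)$ or $\tau(i)$ lies in the cell of $h$. Therefore $\sum_h\min\{r_h^+,r_h^-\}\ge F/2-2Ld\ge\delta d^2/4$.

For a fixed system, count the pairs $(v,h)$ such that $a_{v,h}$ is counted by $r_h^+$ and $a_{v,h+1}$ by $r_h^-$. This count is at most $Y$. By Cauchy–Schwarz, its mean is

$$\frac n{d(d-1)}\sum_hr_h^+r_h^-\ge\frac{\delta^2nd}{16}.$$

By (T4) and a union bound, all pairs in this case have $Y\ge\delta^2nd/32\ge c\lambda F$, except with probability $2\nu^{3d}e^{-cnd}\le e^{-d-\lambda/32}$. □

*Proof of Theorem 3.1.* If $\nu<\nu_0$, then $L>1$ because $d$ is large. So $n\le2\nu<2\nu_0$, and the trivial bound $d^2$ suffices.

Otherwise, let $\sigma,\tau$ be a farthest pair in $\mathcal O$, at distance $F$. By Lemma D.1 and (6),

$$Y\ge\sum_im_i(J_i)-Q\ge\lambda F/4-CZ-Q.$$

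Since $Z\ge d$, either alternative of Lemma E.2 gives $\lambda F\le C(Y+Z)$. Lemmas E.1 and D.1 now yield

$$\mathbb EF\le C\sqrt\theta\,d/\lambda+2d^2e^{-d-\lambda/32}\le CLM.\qquad\square$$

## F FREE SWAPS WITH FEW VOTERS

We prove Theorem 4.1 for $\lambda\le\lambda_0$. We will choose a small absolute constant $\gamma\le1/6$, and then $\lambda_0\le\gamma/2$. The constants in Lemmas F.1 and F.2 do not depend on $\gamma$. Here $\theta=1$ and $M=d$.

Put $w=\lfloor\gamma/\lambda\rfloor$, so that $\gamma/(2\lambda)\le w\le\gamma L$. Partition the positions into at most $2n/\gamma$ consecutive *bins* of sizes between $w$ and $2w$. Let $T_\beta$ be the union of bin $\beta$ and its neighbors. Then $|T_\beta|\le6\gamma L\le L$.

Fix $\sigma\in\mathcal O$ and $y\in[n-1]$. A candidate placed in bin $\beta$ is *$y$-low* if at most $y$ of its marks lie in $T_\beta$ or to its left. It is *$y$-high* if at least $y$ of its marks lie strictly to the left of $T_\beta$. If it is neither, it *straddles* $y$: its $y$th and $(y+1)$st smallest marks both lie in $T_\beta$.

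Let $\beta(y)$ be the first bin with fewer than $w/3$ candidates that are $y$-low. It exists because the last bin has none, and it is nondecreasing in $y$. Call $y$ *blocked* if at least $w/3$ candidates of bin $\beta(y)$ straddle $y$.

**Lemma F.1.** *If at most $(n-1)/2$ values of $y$ are blocked, then $\sigma$ has at least $\gamma d/48$ disjoint free swaps, each of length at least $\gamma L/12$.*

*Proof.* Let $y$ be unblocked. Bin $\beta(y)$ has at least $w/3$ candidates that are $y$-high, so it is not the first bin. The preceding bin has at least $w/3$ that are $y$-low. For a low $i$ and a high $j$ from these bins, every term of (1) has $N_i(h)\le y\le N_j(h)$. Since $\sigma$ is optimal, their swap is free.

If two unblocked values $y<y'$ had $\beta(y)=\beta(y')$, then swapping a $y$-low with a $y'$-high candidate would strictly decrease the cost. So the unblocked values have distinct bins. Keep those whose $\beta(y)$ has the more common parity. At least $n/8$ remain, and their pairs of bins are disjoint.

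In each pair of bins, take $\lceil w/3\rceil$ low and $\lceil w/3\rceil$ high candidates, and match them in order of position. This gives at least $nw/24\ge\gamma d/48$ swaps, each of length at least $w/3\ge\gamma L/12$. □

To bound the number of blocked values, fix a function $u$ and a map $\beta(\cdot)$ in advance. For $x\in[d]^n$, with sorted marks $x_{(1)}\le\dots\le x_{(n)}$, define

$$\psi(x)=\max_\beta\big|\{y:\ \beta(y)=\beta,\ x_{(y)},x_{(y+1)}\in T_\beta\}\big|.$$

The maximum is over the bins containing a position that is competitive for $(x,u)$.

**Lemma F.2.** *There is an absolute $\kappa>0$ such that $\mathbb Ee^{\kappa\psi(x)}\le1+C\gamma^{4/3}$ for uniform $x$ and all sufficiently small $\gamma$.*

*Proof.* Since $|T_\beta|\le L$, inequality (4) gives $\psi\le CG^2$. We next bound $\Pr(\psi>0)$.

Let $c_1$ be a small absolute constant. By Lemma C.2, there is a power of two $\Lambda=\Theta(\log(1/\gamma))$ with $\Pr(G^2>c_1\Lambda)\le\gamma^2$. Consider the cells of length $\Lambda L$.

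If $\Lambda L<d$, let $E_I$ be the event that $m_0\le m_I\le16\Lambda$ and some placement has $H_I\le1$. It is determined by $\mathcal F_I$. Since $\Lambda\le\lambda|I^+|\le10\Lambda$, inequality (4) shows that $E_I$ holds whenever $G^2\le c_1\Lambda$ and $I$ contains a competitive position. On $E_I$, every placement has $H_I\le41\sqrt\Lambda$, by (3). Lemma C.1(a) gives $\sum_I\Pr(E_I)\le C\sqrt\Lambda$.

If $\Lambda L\ge d$, there is only one cell, and $m_I=n\le2\Lambda$. Let $E_I$ be the certain event. The same bound holds.

Suppose that $\psi>0$ and $G^2\le c_1\Lambda$. Then for some $I$ and $y$, the event $E_I$ holds and $x_{(y)},x_{(y+1)}\in T_{\beta(y)}\subseteq I^+$. The information $\mathcal F_I$ determines the at most $m_I$ indices $y$ with $x_{(y)}\in I^+$. For each of them, two marks fall in $T_{\beta(y)}\cap I^+$ with conditional probability at most $m_I^2(6\gamma)^2$, because $|I^+|\ge L$. Therefore

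$$\Pr(\psi>0)\le\gamma^2+C\Lambda^{7/2}\gamma^2\le C\gamma^{16/9}.$$

Choose $\kappa$ so that $4\kappa\psi\le G^2/8$. Hölder's inequality gives $\mathbb Ee^{\kappa\psi}\le1+\Pr(\psi>0)^{3/4}(\mathbb Ee^{G^2/8})^{1/4}\le1+C\gamma^{4/3}$. □

*Proof of Theorem 4.1 for $\lambda\le\lambda_0$.* Suppose that more than $(n-1)/2$ values are blocked. Define $\psi$ from the map $\beta(\cdot)$ of $\sigma$ and the function $\tilde u$ of Lemma D.1. Then

$$\sum_i\psi(x^i)\ge\frac n4\cdot\frac w3\ge\frac{\gamma d}{24}.$$

For a fixed pair $(\beta(\cdot),\tilde u)$, inequality (2) and Lemma F.2 bound the probability of this event by $\exp(C\gamma^{4/3}d-\kappa\gamma d/48)$. Fix $\gamma$ so small that this is at most $e^{-\kappa\gamma d/96}$.

There are at most $2^{n+2n/\gamma}\le e^{C\lambda d/\gamma}$ nondecreasing maps $\beta(\cdot)$. Except with probability $e^{-d}$, we have $K\le C$, which leaves at most $e^{C\sqrt\lambda\,d}$ choices of $\tilde u$. For a sufficiently small $\lambda_0$, the union bound gives total failure probability at most $2e^{-cd}$. Lemma F.1 proves both assertions of the theorem. □

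**Remark F.3.** In Lemma F.1, the chosen low and high candidates may be matched arbitrarily. With probability at least $1-2e^{-cd}$, we thus have $|\mathcal O|\ge(\lceil w/3\rceil!)^{n/8}$. When $d/n$ is large, this gives $\log|\mathcal O|\ge cd\log(d/n)$.

## G FREE SWAPS WITH MANY VOTERS

Now let $\lambda\ge\lambda_0$, so that $L\le C$, $\theta\le C\lambda$ and $M=\Theta(d/\sqrt\lambda)$. Draw $S$, and then draw $\sigma$ uniformly from $\mathcal O_S$. Let $s_p\ge0$ be the cost of swapping positions $p$ and $p+1$ in $\sigma$. Let $X$ count the indices $p$ with $s_p=0$. Summing (1) and grouping by candidate gives

$$\sum_{p<d}s_p=R(\sigma).\tag{10}$$

**The switching.** Put $b=\lfloor d/8\rfloor$. The *left partners* are the candidates that $\sigma$ places in $[1,b]$, and the *left zone* is the interval $(b,2b]$. Symmetrically, the *right partners* are those placed in $(d-b,d]$, and the *right zone* is $(d-2b,d-b]$. Call $p$ *central* if $2b<p<d-2b$. At least $d/3$ indices are central.

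A *pull* of type $(i,q,\text{side})$ acts on a vote that places $i$ in the zone of that side and places a partner of that side at $q$. It exchanges these two candidates.

For central $p$, let $i=\sigma^{-1}(p)$, $j=\sigma^{-1}(p+1)$ and $s=s_p$. A *switching* at $p$ is an ordered list of $4s$ pulls in distinct votes, consisting of $s$ pulls of each of the following types in turn:

$$(i,p+1,\text{left}),\quad(i,p+1,\text{right}),\quad(j,p,\text{left}),\quad(j,p+1,\text{right}).$$

**Lemma G.1.** *Let $S'$ result from a switching at $p$. Then $\sigma\in\mathcal O_{S'}$, the swap at $p$ is free in $S'$, the count $X$ increases by at most one, and $|\mathcal O_{S'}|\le2|\mathcal O_S|$.*

*Proof.* For a ranking $\tau$, consider its gap $\Phi(\tau)-\Phi(\sigma)=\sum_a[\varphi_a(\tau(a))-\varphi_a(\sigma(a))]$. We examine how each term changes.

- Each moved mark of a partner $a$ moves toward $\sigma(a)$ without passing it. So the term of $a$ does not decrease.
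- Each left pull of $i$ lowers $N_i$ by one on an interval ending at $p$. Each right pull raises it by one on an interval starting at $p+1$. So the term of $i$ drops by $s$ if $\tau(i)=p+1$, and does not decrease otherwise.
- Each left pull of $j$ lowers $N_j$ by one on an interval ending at $p-1$. Each right pull raises it by one on an interval starting at $p+1$. So the term of $j$ is unchanged if $\tau(j)\in\{p,p+1\}$, and rises by at least $s$ otherwise.

The gap therefore does not decrease unless $\tau(i)=p+1$ and $\tau(j)=p$. In $S'$ we have $N_i(p)=N_j(p)$. An exceptional $\tau$ thus has the same cost in $S'$ as the nonexceptional ranking obtained by swapping $i$ and $j$.

Hence all gaps remain nonnegative, and the swap at $p$ is free. Every optimum of $S'$ is an optimum of $S$, possibly with $i$ and $j$ swapped. No other adjacent swap of $\sigma$ produces an exceptional ranking, so none becomes newly free. □

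For a type $(i,q,\text{side})$, let $A$ be the number of available pulls. Let $B$ be the number of available reverse pulls. These are the pairs $(v,h)$ such that $\pi_v(i)=q$, the position $h$ lies in the zone, and $\pi_v^{-1}(h)$ is a partner. Put $\omega=\lambda b^2/(d-1)=\Theta(\lambda d)$.

**Lemma G.2.** *With probability at least $1-3e^{-d}$, every $\sigma\in\mathcal O_S$ has at least $d/4$ central indices $p$ such that $s_p\le C\sqrt\lambda$ and all four types at $p$ satisfy*

$$A\ge\omega-C\sqrt{n\log d},\qquad B\le\omega+Cd\sqrt\lambda.$$

*Proof.* First fix an arbitrary ranking $\sigma$, one of the four types, and a set $P$ of $\lceil d/100\rceil$ central indices. Each count $A$ has mean $n\cdot\frac bd\cdot\frac b{d-1}=\omega$. Their sum over $P$ changes by at most $4$ under an exchange in one vote. Apply (T4) and a union bound over the at most $4\cdot2^d\,d!$ choices. Except with probability $e^{-d}$, for every $\sigma$ and each type, the bound on $A$ fails at fewer than $\lceil d/100\rceil$ indices.

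Next fix a side, a candidate $i$, a position $q$ outside the zone, and a partner set of size $b$ not containing $i$. Given $x^i$, the count $B$ is a sum of $m=m_i(\{q\})$ independent hypergeometric variables. Each has $b$ draws and mean $b^2/(d-1)$. By (T5),

$$B\le\frac{mb^2}{d-1}+d\sqrt m\tag{11}$$

except with probability $e^{-16d}$. There are at most $2d^22^d$ choices, so (11) holds for all of them except with probability $e^{-d}$.

Finally, $Z\le Cd$ except with probability $e^{-d}$. In that case, (10) and Lemma D.1 show that all but $d/100$ indices $p$ have $s_p\le C\sqrt\lambda$ and $G_i,G_j\le C$. For these indices, (5) gives $m\le\lambda+C\sqrt\lambda$ for all four types, and (11) gives the bound on $B$. At least $d/3-5d/100\ge d/4$ central indices remain. □

*Proof of Theorem 4.1 for $\lambda\ge\lambda_0$.* Call the profiles and indices provided by Lemma G.2 *good*. Fix an integer $r\ge0$. Consider every triple $(S,\sigma,p)$ with $S$ and $p$ good and $X\le r$. Divide the probability $\Pr(S,\sigma)$ equally among its switchings. The total weight distributed is at least $\frac d4\big(\Pr(X\le r)-3e^{-d}\big)$.

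A triple with $s_p=s$ has at least $(\omega-C\sqrt{n\log d}-4s)^{4s}$ switchings. The subtracted terms are $o(d\sqrt\lambda)$ as $d\to\infty$, uniformly in $n$, so the base is at least $\omega/2$.

Conversely, fix an outcome $(S',\sigma,p,s)$. Changing $4s$ votes changes each count $B$ by at most $4sd$. So $B\le\omega+Cd\sqrt\lambda$ also holds in $S'$, with a larger constant. A switching leading to this outcome, including its source profile, is determined by $4s$ reverse pulls available in $S'$. Hence there are at most $(\omega+Cd\sqrt\lambda)^{4s}$ of them.

All profiles are equally likely, so Lemma G.1 gives $\Pr(S,\sigma)\le2\Pr(S',\sigma)$. Since $s\le C\sqrt\lambda$, the outcome receives weight at most

$$2\big(1+C/\sqrt\lambda\big)^{4s}\Pr(S',\sigma)\le C\Pr(S',\sigma).$$

Every receiving pair $(S',\sigma)$ has $1\le X\le r+1$. It allows at most $r+1$ values of $p$ and at most $C\sqrt\lambda$ values of $s$. Thus, for an absolute constant $C_2$,

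$$\Pr(X\le r)\le3e^{-d}+\frac{C_2(r+1)}M\Pr(1\le X\le r+1).\tag{12}$$

Taking $r=0$ gives $\Pr(X\ge1)\ge(1-3e^{-d})/(1+C_2/M)\ge c\min\{1,M\}$. This is the second assertion of the theorem.

For the first, put $r_0=\lfloor M/(4C_2)\rfloor$. For $r_0\le r<2r_0$, the coefficient in (12) is at most $1/2$. Iterating gives

$$\Pr(X\le r_0)\le2^{-r_0}+6e^{-d}\le Ce^{-cM}.$$

Outside this event, $\sigma$ has at least $M/(4C_2)$ free adjacent swaps. Those whose index has the more common parity are disjoint, and each has length $1\ge cL$. □
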